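# Secure list decoding beyond minimum distance and non-interactive commitment over unfair channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study bit-string commitment when a dishonest sender can imitate honest channel inputs by randomizing over inputs of her own, so that she knows part of the noise. The known capacity-achieving protocols against such a sender use challenges from the receiver. The standard non-interactive substitute is limited by the Elias and Plotkin bounds.

We show that the challenges can be removed with no loss of rate when the honest input alphabet is finite and each honest output distribution decomposes uniquely into finitely many extreme dishonest ones. Under the same condition, we determine the capacity region of secure list decoding with deterministic encoders. We also attain, without interaction, the commitment capacities of the binary unfair noisy channel and of the Gaussian channel whose noise a dishonest sender can partly remove. These protocols run in polynomial time and have exponentially small errors.

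For any channel with finite honest input and output alphabets, we prove that a positive rate is achievable without interaction whenever it is achievable at all. Equality of the two capacities remains open without unique decomposition. When all alphabets are finite, one challenge of bounded length suffices for any fixed error and any rate below capacity.

## I. Introduction

A noisy channel allows two mistrustful parties to realize commitment without computational assumptions [1]. Winter, Nascimento and Imai [2] showed that the optimal rate over a non-redundant discrete memoryless channel is $\max_P H(X|Y)$. Their optimal protocol is non-interactive: the receiver, Bob, sends nothing. Hayashi [3] isolated the underlying coding problem as *secure list decoding* and determined its capacity region. He also allowed a dishonest sender, Alice, to use a larger input alphabet than an honest one. The region is unchanged if every honest input is statistically separated from the other inputs.

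This separation fails when dishonest Alice has better equipment. With a less noisy transmitter, she can add the missing noise herself. She then looks honest to Bob while knowing part of the noise. This happens in the unfair noisy channel of Damgård, Kilian and Salvail [4] and in the reverse elastic channel. Their commitment capacities were found in [5] and [6], and related models were studied in [7], [8]. Two problems remain.

**(P1)** The capacity-achieving protocols in [5], [6] are interactive. Bob must send random hash functions after the noisy transmission, and Alice must answer.

**(P2)** The non-interactive constructions in [2], [3] obtain binding from minimum distance. For the channels above, the required distance is twice the radius of the noise that Alice controls. Codes with that distance have insufficient rate, and for some channels of positive capacity they have rate zero.

Problem (P2) suggests that interaction is necessary. We show that the obstruction comes from Bob's test and disappears with a better one.

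First, we treat channels in which each honest letter has exactly one imitation by extreme dishonest letters. Let $S$ be the letter used to imitate $X$. We prove that the capacity region of secure list decoding is that of [3] with $H(X|U)$ replaced by $I(X;S|U)$. We also prove that the non-interactive and interactive commitment capacities both equal $\max_P I(X;S|Y)$.

Second, we remove interaction for the binary unfair noisy channel and for the Gaussian analogue of the reverse elastic channel. To our knowledge, no non-interactive capacity-achieving protocol was known for any of these three models.

Third, we drop unique decomposition and work with finite honest input and output alphabets. We give a criterion for positive capacity and show that it is the same with and without interaction.

Our test estimates how many short blocks of Alice's actual input would be decoded incorrectly by an ordinary channel decoder. Bob cannot run this decoder, since he does not see the input. He can still estimate its number of errors by averaging functions that may take negative values.

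Several ingredients are known. Summing test functions along a code with a distance guarantee, and then hashing, follows [3]. The two-level code is Forney's concatenation [9]. Signed estimators that invert noise are familiar from population recovery [10]. The converse arguments adapt [2], [3], [5], [6]. The new step is the construction of block tests that make an ordinary channel code binding.

Section II reviews earlier results, and Section III formulates the problem. Section IV states the theorems. Section V proves the converse parts, and Section VI gives the main construction. Sections VII and VIII prove the remaining theorems.

## II. Review of existing results for bit-string commitment

### A. Definitions

Logarithms have base 2, and $h$ is the binary entropy. All spaces are standard Borel.

A channel is a family $\{W_s\}_{s\in\tilde{\mathcal X}}$ of distributions on $\mathcal Y$. Dishonest Alice may use all of $\tilde{\mathcal X}$. Honest Alice uses a subset $\mathcal X$, which is finite except in the Gaussian case. For a word $s$, we write $W_s$ for the product distribution and $\mathbb E_s$ for its expectation. We put $W_P=\sum_xP(x)W_x$.

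In the commit phase, Alice holds $m\in\{0,1\}^L$. The parties use the channel $n$ times, toss private coins, and exchange finitely many noiseless messages. In the reveal phase, Alice sends an opening $(m,o)$. Bob accepts or rejects it according to his view, which consists of his outputs, his coins and the noiseless messages. An $(n,L,\epsilon)$ protocol satisfies the following conditions, as in [2].

**(VER)** When both parties are honest, each $m$ is accepted with probability at least $1-\epsilon$.

**(CON)** When Alice is honest, the distributions of Bob's view for any two strings have variational distance at most $\epsilon$, whatever his strategy.

**(BIN)** When Bob is honest, the probability that Alice produces two acceptable openings of distinct strings is at most $\epsilon$, whatever her strategy.

The capacity $C$ is the supremum of limiting rates $L/n$ with $\epsilon\to0$. A protocol is *non-interactive* if Bob sends nothing. The corresponding capacity is $C_\to$.

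### B. Unfair channels and the distance barrier

Fix $0<\gamma<\delta<1/2$ and put

$$\theta=\frac{\delta-\gamma}{1-2\gamma}.$$

The binary symmetric channel $\mathrm{BSC}(\delta)$ is $\mathrm{BSC}(\theta)$ followed by $\mathrm{BSC}(\gamma)$.

In the *reverse elastic channel*, honest Alice has $\mathrm{BSC}(\delta)$. Dishonest Alice may choose each crossover probability in $[\gamma,\delta]$. The capacity is $h(\delta)-h(\theta)$ [6].

In the *unfair noisy channel*, either party, when dishonest, may choose each crossover probability in $[\gamma,\delta]$. When both are honest, these probabilities form an unknown sequence in that interval, and (VER) must hold for every such sequence. Commitment is possible exactly when $\theta<\gamma$ [4]. The capacity is then $h(\gamma)-h(\theta)$ [5].

To explain (P2), suppose that Bob tests a word $x$ by checking $d_H(x,y)\le(\delta+t)n$ for a fixed $t>0$. If $d_H(x,x')\le2\theta n$, Alice can send a midpoint of $x$ and $x'$ through $\mathrm{BSC}(\gamma)$ and pass both tests. Words that open distinct strings must therefore be more than $2\theta n$ apart.

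By the Elias bound, the rate of such a code is strictly below $1-h(\theta)$. By the Plotkin bound, it is zero for $\theta\ge1/4$ [11]. For example, $\gamma=0.3$ and $\delta=0.4$ give $\theta=1/4$, although the unfair noisy channel has capacity about $0.070$.

### C. Tools

Let $D_\alpha$ be the Rényi divergence. For $\alpha\in(1,2]$, define

$$H_\alpha(M|Y)=\max_Q\,-D_\alpha(P_{MY}\|I_M\times Q),$$

where $I_M$ is the counting measure. If $M$ is uniform on $2^l$ values and $Y\sim W_{\phi(M)}$, then for every $Q$,

$$H_\alpha(M|Y)\ge l-\max_m D_\alpha(W_{\phi(m)}\|Q).\tag{1}$$

Also, $H(M|Y)\ge H_\alpha(M|Y)$.

**Proposition 1** ([12]; see [3, Section VIII]). Let $f$ be an independent universal$_2$ hash function with $L$ output bits. The variational distance between $(f(M),f,Y)$ and the same triple with $f(M)$ replaced by an independent uniform string is at most

$$\tfrac32\,2^{\frac{\alpha-1}{\alpha}(L-H_\alpha(M|Y))}.$$

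**Proposition 2** ([13]). For every $\eta>0$ there is $\Delta>0$ such that binary linear codes of rate at least $1-\eta$ and relative distance at least $\Delta$ can be constructed in polynomial time for all large lengths.

## III. Problem setting

### A. Secure list decoding

Following [3], a code consists of a deterministic encoder $\phi:\mathcal M\to\mathcal X^n$ and a list $\Psi(y)\subset\mathcal M$ for each $y\in\mathcal Y^n$. It has two error parameters.

**(A)** The verification error $\epsilon_A$ is the maximum over $m$ of $W_{\phi(m)}\{m\notin\Psi(Y^n)\}$.

**(D)** The binding error $\delta_D$ is the supremum over $s\in\tilde{\mathcal X}^n$ of the second largest of the numbers $W_s\{m\in\Psi(Y^n)\}$, $m\in\mathcal M$.

A nonnegative triple $(R_1,R_2,R_3)$ is *achievable* if there are codes with $\epsilon_A,\delta_D\to0$ and

$$\lim\frac{\log|\mathcal M|}{n}=R_1,\qquad \limsup\frac{\log\max_y|\Psi(y)|}{n}\le R_2,\qquad \liminf\frac{H(M|Y^n)}{n}\ge R_3,$$

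where $M$ is uniform. A diagonal argument shows that the set of achievable triples is closed.

### B. Unique decomposition

A *simulation* is a family $V=\{V_x\}_{x\in\mathcal X}$ of distributions on $\tilde{\mathcal X}$ such that $\int W_s\,V_x(ds)=W_x$. Given $P$ and $V$, let $X\sim P$, $S\sim V_X$ and $Y\sim W_S$. Then

$$I(X;S|Y)=I(X;S)-I(X;Y).$$

Our main assumption is the following.

**(UD)** There is a finite set $\mathcal S\subset\tilde{\mathcal X}$ such that every $W_s$ is a mixture of $\{W_e\}_{e\in\mathcal S}$. For each $x\in\mathcal X$, the mixing distribution $V_x$ is unique.

Under (UD), $S$ refers to this simulation. The output space is arbitrary. The condition holds in each of the following cases.

1. The channel is non-redundant in the sense of [2], and $\tilde{\mathcal X}=\mathcal X$. Then $S=X$.
2. All output distributions are mixtures of finitely many linearly independent ones available to dishonest Alice. This includes the reverse elastic channel.
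3. The output is binary and $\{W_s\}$ is closed. Then $\mathcal S$ consists of the endpoints.

## IV. Results

### A. Channels with unique decomposition

Define

$$\mathcal C=\bigcup_{P_{UX}}\Big\{(R_1,R_2,R_3)\;\Big|\;0\le R_3\le R_1-I(X;Y|U)\le R_2,\ \ R_1\le I(X;S|U)\Big\},$$

where $U$ is finite and $U-X-S-Y$ is a Markov chain.

**Theorem 1.** Under (UD), the set of achievable triples for secure list decoding is $\mathcal C$.

**Theorem 2.** Under (UD),

$$C_\to=C=\max_P I(X;S|Y).$$

Every smaller rate is achieved by non-interactive protocols with exponentially small $\epsilon$ and running time polynomial in $n$.

In the running time, evaluating a fixed function of a fixed number of outputs counts as one step. When $S=X$, these theorems give the formulas of [2], [3]. For the reverse elastic channel, Theorem 2 gives $C_\to=h(\delta)-h(\theta)$.

### B. Unfair and Gaussian channels

**Theorem 3.**

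(i) For the unfair noisy channel with $\theta<\gamma$,

$$C_\to=C=h(\gamma)-h(\theta).$$

(ii) Let honest Alice have additive Gaussian noise of variance $v_1$ and the power constraint $\sum_ix_i^2\le n\Gamma$. Let dishonest Alice choose any real inputs and any noise variances in $[v_0,v_1]$, where $0<v_0<v_1$. Then

$$C_\to=C=\frac12\log\Big(1+\frac{\Gamma}{v_1-v_0}\Big)-\frac12\log\Big(1+\frac{\Gamma}{v_1}\Big).$$

In both cases, the error and running-time statements of Theorem 2 hold.

### C. Channels without unique decomposition

Let $\mathcal X$ and $\mathcal Y$ be finite, and let $P_0$ be uniform on $\mathcal X$. Partition the support of $W_{P_0}$ into classes of outputs with the same posterior $P_0(\cdot|y)$. Let $Q_z$ be $W_{P_0}$ conditioned on the class $z$. Let $K$ be the closed convex hull of $\{W_s\}_{s\in\tilde{\mathcal X}}$.

**Theorem 4.** For finite $\mathcal X,\mathcal Y$ and arbitrary $\tilde{\mathcal X}$, the following are equivalent:

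1. $C>0$.
2. $C_\to>0$.
3. Some $Q_z$ lies outside $K$.

We do not know whether $C_\to=C$ in this generality. A standard list-decoding argument gives the following complement.

**Theorem 5.** For finite $\tilde{\mathcal X}$ and $\mathcal Y$,

$$C=\max_P\min_V I(X;S|Y),$$

where $V$ ranges over simulations. Fix $R<C$ and $\epsilon>0$. For all large $n$, rate $R$ and error $\epsilon$ are achieved with one message from Bob whose length does not depend on $n$.

### D. Outline of the direct proof

Consider the reverse elastic channel. Take an ordinary code of fixed length $k$ for $\mathrm{BSC}(\theta)$, with rate near $1-h(\theta)$ and disjoint decoding sets $\mathcal D_j$. Define

$$\xi_j(y)=\sum_{s\notin\mathcal D_j}\ \prod_{i=1}^k\frac{\mathbf 1[y_i=s_i]-\gamma}{1-2\gamma}.\tag{2}$$

If $s'$ is sent through $\mathrm{BSC}(\gamma)$, the $i$th factor has mean $\mathbf 1[s_i'=s_i]$. Hence $\xi_j$ has mean $\mathbf 1[s'\notin\mathcal D_j]$.

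By averaging over many blocks, Bob estimates the fraction in which Alice's input does not decode to the block she reveals. If she is honest, this fraction is the small error probability of the inner code. An outer code of small relative distance then permits at most one opening. Its rate can be close to 1, so the distance barrier does not apply.

## V. Proof of the converse parts

### A. Interactive commitment

**Lemma 1.** Consider an $(n,L,\epsilon)$ protocol. Let $\bar P$ be the distribution of the input at a uniformly random time in an honest run with a uniform string. For every simulation $V$,

$$(1-4\epsilon)L-2\le n\,I(X;S|Y)_{\bar P}.$$

*Proof.* **Step 1: An attack.** Alice follows the protocol with a uniform string $M$, but sends $S_i\sim V_{X_i}$ in place of $X_i$. Let $T$ be the noiseless transcript, $B$ Bob's view, and $(M,O)$ her opening. Apart from $S^n$, all variables have their honest joint distribution.

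Regard $S_i$ as a public message, after which Bob draws $Y_i$ privately. Then $(S^n,T)$ is the transcript of a protocol between parties with independent inputs and coins. Hence $(M,O)$ and $B$ are conditionally independent given $(S^n,T)$.

Alice draws a conditionally independent copy $(M',O')$ of her opening given $(S^n,T)$. Each of the two openings is accepted with probability at least $1-\epsilon$. By (BIN), $\Pr[M\ne M']\le3\epsilon$. Fano's inequality gives

$$H(M|S^n,T)\le3\epsilon L+1.\tag{3}$$

**Step 2: Concealing.** By (CON), we can couple $M$ with a uniform string $M^*$ independent of $B$ so that $\Pr[M\ne M^*]\le\epsilon$. Therefore

$$L=H(M^*|B)\le H(M|B)+\epsilon L+1.$$

Since $B$ contains $T$, combining this with (3) yields

$$(1-4\epsilon)L-2\le I(M;S^n|B).$$

**Step 3: Single-letter bound.** Let $A=(M,X^n)$. The execution depends on $S_i$ only through $Y_i$. Given $(A,B)$, the $S_i$ are thus independent with distributions $P_{S|X=X_i,Y=Y_i}$. Let $\bar P_{S|Y}$ be the conditional distribution under $\bar P$. Then

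$$I(M;S^n|B)\le I(A;S^n|B)\le\sum_i\mathbb E\,D\big(P_{S|X=X_i,Y=Y_i}\,\big\|\,\bar P_{S|Y=Y_i}\big)=nI(X;S|Y)_{\bar P}.\qquad∎$$

Lemma 1 proves the converse parts of Theorems 2 and 5.

### B. Secure list decoding

Let $X^n=\phi(M)$, and generate $S^n,Y^n$ by the simulation in (UD). Let $\hat m(s)$ maximize $W_s\{m\in\Psi(Y^n)\}$. Then

$$1-\epsilon_A\le\Pr[M\in\Psi(Y^n)]\le\Pr[M=\hat m(S^n)]+\delta_D.$$

By Fano's inequality, $\log|\mathcal M|\le I(X^n;S^n)+o(n)$.

As in [3], take $U=(i,Y^{i-1})$ with $i$ uniform. We have $H(S_i|S^{i-1})=H(S_i|S^{i-1},Y^{i-1})\le H(S_i|Y^{i-1})$. The chain rule therefore gives

$$I(X^n;S^n)\le nI(X;S|U),\qquad I(X^n;Y^n)=nI(X;Y|U).$$

Since the encoder is deterministic, Fano's inequality for lists gives

$$\log|\mathcal M|-nI(X;Y|U)=H(M|Y^n)\le\log\max_y|\Psi(y)|+o(n).$$

The pair $(I(X;Y|U),I(X;S|U))$ lies in the convex hull of the compact planar set $\{(I(X;Y)_P,I(X;S)_P)\}_P$. A subsequential limit of these pairs is thus attained with finite $U$. The displayed relations put $(R_1,R_2,R_3)$ in $\mathcal C$. ∎

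## VI. Proof of the direct parts of Theorems 1 and 2

Subsections A–D do not assume (UD). In them, an honest letter may also be a mixture of honest inputs, which Alice samples privately.

### A. From block tests to binding

A family of words $c(j)\in\mathcal X^k$ and bounded functions $\xi_j:\mathcal Y^k\to\mathbb R$, indexed by a finite set $\mathcal J$, is a *$\rho$-audited code* if

$$\mathbb E_{c(j)}[\xi_j]\le\rho,\tag{T1}$$

$$\mathbb E_s[\xi_j]\ge0,\tag{T2}$$

$$\mathbb E_s[\xi_j+\xi_{j'}]\ge1\tag{T3}$$

for all $s\in\tilde{\mathcal X}^k$ and all $j\ne j'$.

**Lemma 2.** Take a $\rho$-audited code and put $\beta=\max_j\|\xi_j\|_\infty$. Let $\mathcal M\subset\mathcal J^N$ have minimum Hamming distance at least $6\rho N$. Encode $m=(j_1,\dots,j_N)$ by concatenating the words $c(j_\nu)$. Given output blocks $y^{(1)},\dots,y^{(N)}$, accept $m$ when

$$\sum_{\nu=1}^N\xi_{j_\nu}(y^{(\nu)})\le2\rho N.\tag{4}$$

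An honestly sent message is rejected with probability at most $e^{-N\rho^2/(2\beta^2)}$. For any dishonest input, all messages except at most one are accepted with at most this probability.

*Proof.* For an honestly sent message, the sum in (4) has mean at most $\rho N$ by (T1).

Fix any input. By (T2) and (T3), the means for two distinct messages add up to at least $6\rho N$. So at most one message has mean below $3\rho N$.

The summands are independent and lie in $[-\beta,\beta]$. Hoeffding's inequality proves both claims. ∎

### B. From single-letter functions to block tests

Call bounded functions $a_x,b_{x,x'}:\mathcal Y\to\mathbb R$ *admissible* if

$$\mathbb E_s[b_{x,x'}]\ge2^{\mathbb E_s[a_{x'}]}\qquad\text{for all }s\in\tilde{\mathcal X},\ x,x'\in\mathcal X.\tag{5}$$

By convexity, (5) extends to mixtures of inputs. Define

$$R(P,a,b)=\sum_xP(x)\mathbb E_x[a_x]-\log\sum_{x,x'}P(x)P(x')\mathbb E_x[b_{x,x'}].\tag{6}$$

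If we required $b_{x,x'}\ge2^{a_{x'}}$ pointwise, the Donsker–Varadhan inequality would bound (6) by $I(X;Y)$. Condition (5) is weaker, and it allows rates at which Bob cannot decode.

**Lemma 3.** Let $(a,b)$ be admissible, $0<R<R(P,a,b)$ and $r=\lfloor kR\rfloor$. Draw $2^{r+1}$ words $c(j)$ independently from $P^k$. There are bounded functions $\xi_j$, depending on these words, that always satisfy (T2) and (T3). The average of $\mathbb E_{c(j)}[\xi_j]$ over the draw tends to zero as $k\to\infty$.

*Proof.* Write (6) as $\bar a-\log\bar b$, and choose $t$ with $R+\log\bar b<t<\bar a$. The function

$$\lambda\mapsto\sum_xP(x)\mathbb E_x\big[2^{\lambda(t-a_x)}\big]$$

equals 1 at zero and has negative derivative there. Fix $\lambda>0$ at which its value $\kappa$ is less than 1. Define

$$\xi_j(y)=2^{\lambda\left(kt-\sum_ia_{c_i(j)}(y_i)\right)}+2^{-kt}\sum_{j'\ne j}\ \prod_{i=1}^kb_{c_i(j),c_i(j')}(y_i).$$

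Put $\sigma_j(s)=\sum_i\mathbb E_{s_i}[a_{c_i(j)}]$. Apply Jensen's inequality to the first term, and independence and (5) to the second. This gives

$$\mathbb E_s[\xi_j]\ge2^{\lambda(kt-\sigma_j(s))}+\sum_{j'\ne j}2^{\sigma_{j'}(s)-kt},$$

which proves (T2).

Let $j\ne j'$. If $\sigma_{j'}(s)\ge kt$, then $\mathbb E_s[\xi_j]\ge1$. Otherwise $\mathbb E_s[\xi_{j'}]\ge1$. This proves (T3).

Finally, the average of $\mathbb E_{c(j)}[\xi_j]$ is at most $\kappa^k+2^{r+1-kt}\,\bar b^{\,k}$, which tends to zero. ∎

### C. Construction of the code

**Lemma 4.** Let $(a,b)$ be admissible, $0<R<R(P,a,b)$, $I=I(X;Y)_P$ and $\eta>0$. There are $\alpha\in(1,2]$ and, for all large $n$, secure list decoding codes with $2^l$ messages such that:

1. $|l/n-R|\le\eta$, and the type of every codeword is within $\eta$ of $P$.
2. $\epsilon_A$ and $\delta_D$ are exponentially small in $n$.
3. Every list has at most $2^{n([R-I]_++\eta)}$ elements.
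4. $H_\alpha(M|Y^n)\ge l-n(I+\eta)$.

Encoding and testing membership in the list take polynomial time.

*Proof.* **Step 1: Parameters.** Discard letters outside the support of $P$, and let $\eta_1>0$ be small. Choose $\rho\le\eta_1$ so that Proposition 2 supplies codes of rate at least $1-\eta_1$ and relative distance at least $6\rho$. Since $dW_x/dW_P\le1/P(x)$, we can choose $\alpha\in(1,2]$ with

$$\sum_xP(x)D_\alpha(W_x\|W_P)\le I+\eta_1.$$

**Step 2: Inner code.** Draw words as in Lemma 3. Put $L_0=2^{k([R-I]_++2\eta_1)}$ and

$$\Lambda(y)=\Big\{j\;\Big|\;\frac{dW_{c(j)}}{dW_P^k}(y)\ge2^{k(I-\eta_1)}\Big\}.$$

Replace $\Lambda(y)$ by the empty set if it has more than $L_0$ elements.

Suppose that $c(j)$ is sent, and average over the draw. By the law of large numbers, $j$ meets the threshold with probability tending to 1. By Markov's inequality, the expected number of other indices that meet it is at most $2^{r+1-k(I-\eta_1)}=o(L_0)$. Hence $\Pr[j\notin\Lambda(Y^k)]\to0$.

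Call $j$ *good* if the type of $c(j)$ is within $\eta_1$ of $P$ and

$$\mathbb E_{c(j)}[\xi_j]\le\rho,\qquad W_{c(j)}\{j\notin\Lambda(Y^k)\}\le\rho,\qquad D_\alpha(W_{c(j)}\|W_P^k)\le k(I+2\eta_1).$$

The first quantity is nonnegative by (T2). Lemma 3, Markov's inequality and the law of large numbers show that $j$ is good with probability tending to 1.

Fix a large $k\ge1/\eta_1$ and a draw with at least $2^r$ good indices. Keep $2^r$ of them, with their functions $\xi_j$ unchanged. They form a $\rho$-audited code, whose index set we identify with $\{0,1\}^r$.

**Step 3: Outer code.** Let $N=\lfloor n/k\rfloor$. Take for $\mathcal M$ a code of length $rN$ from Step 1. Distinct codewords differ in at least $6\rho rN$ bits, and hence in at least $6\rho N$ blocks. Encode as in Lemma 2, filling unused positions with a fixed letter.

Let $\Psi(y)$ consist of the messages that satisfy (4) and have $j_\nu\notin\Lambda(y^{(\nu)})$ in at most $2\rho N$ blocks. Lemma 2 and Hoeffding's inequality give property 2. Choosing the exceptional blocks and their contents shows that

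$$|\Psi(y)|\le2^NL_0^N2^{2\rho Nr}.$$

For small $\eta_1$, properties 1 and 3 follow. Property 4 follows from (1) with $Q=W_P^n$. The running time is polynomial because $k$ is fixed. ∎

### D. Conversion to commitment

**Lemma 5.** For admissible $(a,b)$, every rate below $R(P,a,b)-I(X;Y)_P$ is achieved non-interactively, in polynomial time and with exponentially small errors.

*Proof.* Use Lemma 4 and put $L=\lfloor l-n(I+2\eta)\rfloor$. To commit to $m$, Alice chooses a uniform $M\in\mathcal M$ and a uniformly random linear hash function $f$ with $L$ output bits. She sends $\phi(M)$ through the noisy channel and $(f,m\oplus f(M))$ noiselessly. She opens by revealing $(m,M)$. Bob checks the masked string and checks that $M\in\Psi(Y^n)$.

Condition (VER) holds with error $\epsilon_A$. Two acceptable openings of distinct strings must use distinct elements of $\mathcal M$. Alice receives nothing, so (BIN) holds with error $\delta_D$. By Proposition 1, (CON) holds with error $3\cdot2^{-(\alpha-1)\eta n/\alpha}$. Finally, take $R$ close to $R(P,a,b)$ and $\eta$ small. ∎

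### E. Use of unique decomposition

**Lemma 6.** Under (UD), for every $P$ and $\eta>0$ there are admissible functions with

$$R(P,a,b)\ge I(X;S)_P-\log(1+\eta).$$

*Proof.* **Step 1: Duality.** Fix $x\in\mathcal X$ and $g:\mathcal S\to\mathbb R$. Consider the linear program that maximizes $\sum_ev(e)g(e)$ subject to $v\ge0$ and $\sum_ev(e)W_e=W_x$. By (UD), its only feasible point is $V_x$.

Duality gives a linear functional on the span of $\{W_e\}$ that is at least $g(e)$ at each $W_e$ and equals the optimum at $W_x$. Bounded functions separate the elements of this finite-dimensional space. The functional is therefore integration against a bounded function $b$, and

$$\mathbb E_e[b]\ge g(e)\quad(e\in\mathcal S),\qquad\mathbb E_x[b]=\sum_eV_x(e)g(e).\tag{7}$$

**Step 2: Choice of functions.** Put $V_P=\sum_xP(x)V_x$ and

$$q(x,e)=\eta+\frac{V_x(e)}{V_P(e)},$$

taking the ratio to be zero when $V_P(e)=0$. Obtain $-a_x$ from (7) with $g=-\log q(x,\cdot)$. Obtain $b_{x,x'}$ from (7), at the same $x$, with $g=q(x',\cdot)$. For $e\in\mathcal S$,

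$$\mathbb E_e[b_{x,x'}]\ge q(x',e)\ge2^{\mathbb E_e[a_{x'}]}.$$

Convexity extends (5) to all of $\tilde{\mathcal X}$. The first term of (6) is $\mathbb E\log q(X,S)\ge I(X;S)$. The sum inside its logarithm is

$$\sum_eV_P(e)\sum_{x'}P(x')q(x',e)=1+\eta.\qquad∎$$

Lemmas 5 and 6 complete the proof of Theorem 2.

For Theorem 1, Lemmas 4 and 6 and closedness show that

$$\big(R,\ R-I(X;Y)_P,\ R-I(X;Y)_P\big)$$

is achievable whenever $I(X;Y)_P\le R\le I(X;S)_P$.

Given a triple in $\mathcal C$, write $R_1=\sum_uP_U(u)R^{(u)}$, with each $R^{(u)}$ in this interval for $P=P_{X|U=u}$. Use the corresponding code on a fraction $P_U(u)$ of the positions, and take products of the message sets and lists. The three rates average, and each error parameter is at most the sum of those of the component codes. Increasing $R_2$ or decreasing $R_3$ preserves achievability. This proves Theorem 1. ∎

## VII. Proof of Theorem 3

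### A. The unfair noisy channel

**Step 1: Direct part.** Fix $\eta,\rho>0$. By the channel coding theorem, there is a binary code of some length $k$ with $2^r$ words and $r/k\ge1-h(\theta)-\eta$, whose maximal error on $\mathrm{BSC}(\theta)$ is at most $\rho$. We may use nearest-neighbor decoding with ties counted as errors. Thus $\mathcal D_j$ consists of the words strictly closer to $c(j)$ than to every other codeword.

Define $\xi_j$ by (2). Conditions (T2) and (T3) hold for every word sent through $\mathrm{BSC}(\gamma)$, because the sets $\mathcal D_j$ are disjoint. All other dishonest inputs give mixtures of these distributions.

Suppose that $c(j)$ is sent with arbitrary crossover probabilities in $[\gamma,\delta]$. The mean of $\xi_j$ is $\Pr[S^k\notin\mathcal D_j]$, where $S^k$ is obtained from $c(j)$ by independent flips with probabilities at most $\theta$.

Undoing one flip reduces the distance to $c(j)$ by 1 and any other distance by at most 1. It therefore preserves membership in $\mathcal D_j$. Hence the error probability is largest when all flip probabilities equal $\theta$, and (T1) holds for every honest noise sequence. Lemma 2 now applies with an outer code from Proposition 2.

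Any strategy of dishonest Bob can be simulated from the outputs of $\mathrm{BSC}(\gamma)$. Apply (1) with uniform $Q$. The divergence per letter tends to $1-h(\gamma)$ as $\alpha\downarrow1$. Hashing as in Lemma 5, with the test (4), achieves every rate below $h(\gamma)-h(\theta)$.

**Step 2: Converse part.** This bound is due to [5]. It also follows from the proof of Lemma 1. Fix the honest crossover probability to be $\delta$. Since $\theta<\gamma$, there is a chain $X-S-Z-Y$ of binary symmetric channels in which $X\to S$ and $Z\to Y$ have crossover probability $\theta$, while $X\to Z$ and $S\to Y$ have crossover probability $\gamma$.

Alice's attack gives (3) as before. Dishonest Bob can receive $Z_i$, generate $Y_i$ from it, and otherwise follow the protocol. So Steps 2 and 3 of Lemma 1 apply with $(B,Z^n)$ in place of $B$ and with $Z$ in place of $Y$. The rate is at most the maximum over $P$ of

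$$I(X;S|Z)=H(S)-H(Z)+h(\gamma)-h(\theta)\le h(\gamma)-h(\theta).\qquad∎$$

### B. The Gaussian channel

Put $v=v_1-v_0$. Let $V_x$ be the density of $N(x,v)$, and let $\mathbb E_s$ refer to $N(s,v_0)$. Every dishonest output distribution is a mixture of the latter distributions.

**Step 1: Inverting the noise.** Let $g$ be a constant plus a continuous function vanishing at infinity. We claim that $g$ is a uniform limit of functions $s\mapsto\mathbb E_s[b]$ with $b$ bounded.

Constants are immediate. Functions with smooth, compactly supported Fourier transforms are dense in $C_0(\mathbb R)$. For such a function $g$, take $b$ to be the inverse Fourier transform of $\hat g(\omega)e^{v_0\omega^2/2}$. This proves the claim.

**Step 2: Direct part.** Let $P$ have finite support and power less than $\Gamma$. For a continuous, compactly supported $\chi:\mathbb R\to[0,1]$, put

$$q(x,s)=\eta+\chi(s)\frac{V_x(s)}{V_P(s)}.$$

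By Step 1, there are bounded functions such that, for all $s$,

$$\log q(x,s)-\eta\le\mathbb E_s[a_x]\le\log q(x,s),\qquad q(x',s)\le\mathbb E_s[b_{x,x'}]\le q(x',s)+\eta.$$

They are admissible, and

$$R(P,a,b)\ge\mathbb E\log q(X,S)-\eta-\log(1+2\eta).$$

Let $\chi\uparrow1$ and then $\eta\downarrow0$. Lemma 5 achieves every rate below $I(X;S)-I(X;Y)$. Property 1 of Lemma 4 ensures the power constraint.

Now let $P$ converge weakly to $N(0,\Gamma)$. By lower semicontinuity, $\liminf I(X;S)\ge\frac12\log(1+\Gamma/v)$. Also, $I(X;Y)\le\frac12\log(1+\Gamma/v_1)$. This proves achievability.

**Step 3: Converse part.** Apply Lemma 1. Given $(X,Y)$, the variable $S$ is Gaussian with variance $vv_0/v_1$. Since $\mathbb E S^2\le\Gamma+v$, a linear estimate of $S$ from $Y$ has mean squared error at most $(\Gamma+v)v_0/(\Gamma+v_1)$. The Gaussian maximum-entropy bound gives

$$I(X;S|Y)\le\frac12\log\frac{(\Gamma+v)v_1}{(\Gamma+v_1)v},$$

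which is the stated value. ∎

## VIII. Proofs of Theorems 4 and 5

### A. Proof of Theorem 4

Clearly $C_\to>0$ implies $C>0$.

**Step 1: All $Q_z$ lie in $K$.** Alice can approximate any element of $K$ arbitrarily well by randomizing. For fixed $n$, condition (BIN) therefore remains true if we add all elements of $K$ as dishonest letters.

By the definition of the classes, $W_x=\sum_zW_x(z)Q_z$. This is a simulation in which $S$ is a function of $Y$. Lemma 1 gives $C=0$.

It remains to prove $C_\to>0$ when some $Q_z$ lies outside $K$.

**Step 2: A variance gap.** There are at least two classes, since otherwise $Q_z=W_{P_0}\in K$. Choose $g:\mathcal X\to[-1,1]$ with mean zero under $P_0$ such that

$$\psi(y)=\sum_xP_0(x|y)g(x)$$

takes distinct values on distinct classes. A generic $g$ has this property. Set $\psi=0$ outside the support of $W_{P_0}$, and put $J=\mathbb E_{W_{P_0}}[\psi^2]>0$.

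Let $\tau_*$ be the largest average of $(\mathbb E_Q\psi)^2$ over random elements $Q\in K$ with mean $W_{P_0}$. Compactness ensures that the maximum is attained, and Jensen's inequality gives $\tau_*\le J$.

If $\tau_*=J$, then $\psi$ is constant on the support of almost every $Q$. Almost every $Q$ is then supported in a single class. Averaging those supported in $z$ gives $Q_z\in K$ for every $z$, a contradiction.

Fix $\tau$ with $\tau_*<\tau<J$. The point $(W_{P_0},\tau)$ lies outside the closed convex hull of

$$\{(Q,t)\mid Q\in K,\ t\le(\mathbb E_Q\psi)^2\}.$$

A strictly separating hyperplane is not vertical, because $W_{P_0}\in K$. It yields $\zeta:\mathcal Y\to\mathbb R$ with

$$\mathbb E_Q[\zeta]\ge(\mathbb E_Q\psi)^2\quad(Q\in K),\qquad\mathbb E_{W_{P_0}}[\zeta]<\tau.\tag{8}$$

**Step 3: Two mixed letters.** For small $\eta>0$ and $u=\pm1$, let the letter $u$ mean drawing the input from $P_0(1+u\eta g)$. Its output distribution is $W_{P_0}(1+u\eta\psi)$. Let $P$ be uniform on these two letters. Put $\lambda=\eta J/\tau$ and

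$$a_u=u\lambda\psi\log e,\qquad b_{u,u'}=1+u'\lambda\psi+\tfrac12\lambda^2e^\lambda\zeta.$$

Since $e^t\le1+t+\frac12t^2e^{|t|}$ and $|\psi|\le1$, (8) shows that these functions are admissible. As $\eta\to0$,

$$R(P,a,b)\ge\Big(\lambda\eta J-\frac{\lambda^2e^\lambda\tau}{2}\Big)\log e=\Big(\frac{\eta^2J^2}{2\tau}+O(\eta^3)\Big)\log e.$$

The mutual information between the letter and the output is $(\eta^2J/2+O(\eta^3))\log e$. Since $\tau<J$, Lemma 5 gives $C_\to>0$. ∎

### B. Proof of Theorem 5

The converse is Lemma 1. For the direct part, we resolve a short list by a random tag, as in list decoding with side information [14].

Fix $P$ with $R_P:=\min_VI(X;S)>I:=I(X;Y)$, and fix a small $\eta>0$. Choose $\alpha\in(1,2]$ with $\sum_xP(x)D_\alpha(W_x\|W_P)<I+\eta$.

**Step 1: Short lists.** For a distribution $Q$ on $\mathcal X\times\tilde{\mathcal X}$, put $QW(x,y)=\sum_sQ(x,s)W_s(y)$. Call $x^n$ *close* to $s^n$ if their joint type satisfies $\|QW-P\times W\|_1\le2t$. By compactness, we can choose $t>0$ so that every such $Q$ has mutual information at least $R_P-\eta$.

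By the method of types, a word drawn from $P^n$ is close to a given $s^n$ with probability at most $2^{-n(R_P-2\eta)}$ for large $n$. Put $d=\lceil1/\eta\rceil$ and $r=\lfloor n(R_P-3\eta)/d\rfloor$, and draw $2^{dr+1}$ independent words. Fix an integer $\ell>\eta^{-1}\log|\tilde{\mathcal X}|$. The probability that $\ell$ of the words are close to a common $s^n$ is at most

$$|\tilde{\mathcal X}|^n\,2^{\ell(1-n\eta)}\to0.$$

We can therefore keep $2^{dr}$ words with no such $\ell$-tuple, each having type within $t/2$ of $P$ and Rényi divergence from $W_P^n$ at most $n(I+\eta)$.

Bob tests a word $x^n$ by checking that the joint type of $(x^n,Y^n)$ is within $t$ of $P\times W$ in $\ell_1$ distance. By Hoeffding's inequality, an honestly sent word passes, and a word not close to the actual input fails, except with exponentially small probability.

**Step 2: One challenge.** Index the words by polynomials $M$ of degree less than $d$ over $\mathbb F_{2^r}$. Alice sends a uniformly chosen word. Bob then sends a uniform element $z$ of a fixed set of $\lceil d\ell^2/\epsilon\rceil$ field elements. Alice returns $M(z)$, together with the hash function and masked string of Lemma 5. At the opening, Bob also checks this tag.

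The probability that two words close to Alice's input have the same tag is at most $\epsilon/2$. Otherwise, any two distinct openings with the announced tag include a word that is not close. Given her input, Alice's view is independent of $Y^n$. Thus (BIN) holds for large $n$.

For any challenge, the tag reduces the bound (1) by at most $r$, as one sees by using a uniform reference distribution for it. Proposition 1 gives every rate below

$$(1-1/d)(R_P-3\eta)-I-\eta.$$

This approaches $R_P-I$ as $\eta\to0$. Bob's message has length independent of $n$. ∎

## IX. Conclusion

We have shown that interaction does not increase the commitment capacity of uniquely decomposable channels, the binary unfair noisy channel, or the Gaussian channel of Theorem 3. Block tests let an ordinary code for the sender's private noise serve as a binding code, even where the Plotkin bound excludes the usual construction. With finite honest input and output alphabets, interaction also does not affect whether a positive rate is possible.

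Two questions remain open. The first is whether $C_\to=C$ for every finite channel. Without unique decomposition, Alice can adapt her simulation to a competing codeword, and our lower bound need not meet the converse.

The second concerns block length. The functions in (2) are bounded by $(1-2\gamma)^{-k}$, and our error estimate becomes useful only when $n$ is exponential in the inner length $k$. The protocols are thus polynomial-time at each fixed rate but impractical near capacity. We do not know whether such slow convergence is unavoidable without interaction.
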